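# How Much Curvature Does a Deep Transformer Have? Sharp Growth Rates of the Hessian at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Ormaniec, Dangel and Singh computed the loss Hessian of one self-attention layer and bounded its blocks by powers of the input scale $\sigma$. They left deep networks open and did not show that these powers are attained. We consider residual softmax attention networks of any depth $D$ with any number of heads. **(a)** We express their Hessian through the first three attention moments. **(b)** At Gaussian initialization, we determine the exact growth exponent of every moment of every Hessian block. **(c)** We prove that the two parts of the Gauss-Newton decomposition cancel when averaged over Gaussian data. The averaged Hessian has order $\sigma^2$ for almost all weights, at every depth. Each of its two parts has order $\sigma^{2D+2}$ for almost all weights in a non-empty open set, which has full measure for unmasked single-head networks. The cancellation persists, as a function of the attention temperature, in Transformers with layer normalization, MLPs and cross-entropy loss.

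## 1 Introduction and Related Work

The input of a self-attention layer (Vaswani et al., 2017) acts as query, key and value at once, so the curvature of the loss depends strongly on its scale. Ormaniec et al. (2025) made this precise for one layer and one head. Their main theorems give the outer-product and functional parts of the Hessian in closed form. For an input of scale $\sigma$, the formulas bound the query block by $O(\sigma^6)$, the query-value block by $O(\sigma^4)$ and the value block by $O(\sigma^2)$.

**What the single-layer analysis leaves open.** These bounds treat attention weights as bounded numbers. As $\sigma$ grows, however, the softmax saturates on most inputs and becomes steep on a few. The worst input, a typical input and the average over inputs may therefore behave differently. Depth is a second issue. Ormaniec et al. obtain the exponent $2\cdot3^D$ for $D$ layers of *linear* attention. For softmax attention they report experiments in which the exponent appears to grow with depth.

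**Prior work on Transformer curvature.** *(a) Exact formulas.* The attention Jacobian is due to Noci et al. (2022). Petrov et al. (2025) extend the Hessian formulas to one complete post-norm block and derive upper bounds on its norm. The second-order chain rule for deep networks is classical (Bishop, 1992; Pearlmutter, 1994; Dangel et al., 2020), and Bolshim and Kugaevskikh (2026) illustrate it on an attention head. *(b) Sensitivity.* Kim et al. (2021), Castin et al. (2024) and Emadi (2026) study Lipschitz constants of attention, and Limmer et al. (2024) bound higher derivatives. Konda (2026) finds the orders at which the Jacobian of deep attention decays as queries and keys tend to zero, which is the limit opposite to ours. To our knowledge, neither the growth of the Hessian's moments nor that of its average has been determined.

**Related ideas.** For a single smoothed threshold, it is well known that the variance of the gradient diverges as the smoothing is removed, while the averaged objective stays regular (Horowitz, 1992; Suh et al., 2022). In a deep attention network the thresholds are nested, and a tie in one layer can cause a tie in the next. We control all such configurations using o-minimality. Lemma C.1 adapts an argument from proofs of the Yomdin–Gromov lemma (Pila and Wilkie, 2006; Binyamini and Novikov, 2020). One of our lower bounds uses a token near the origin, a device that Kim et al. (2021) use for a single layer.

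**Goals and contributions.**

**(i)** We extend the two theorems of Ormaniec et al. to any depth and number of heads (Theorems 1 and 2). This step is a chain-rule computation.

**(ii)** We prove matching upper and lower bounds for all moments of all blocks, including blocks that couple different layers (Theorem 3). The exponents are linear in depth. Already for one layer, the mean norm of the query block has order $\sigma^4$, below the bound $\sigma^6$.

**(iii)** We show that averaging over the data removes all depth-dependent growth from the Hessian, but not from its Gauss-Newton approximation (Theorems 5 and 6).

## 2 Setup and Background

**Deep self-attention.** The input $X\in\mathbb R^{L\times d}$ has tokens $x_1^0,\dots,x_L^0$, written as column vectors. Each of the $D$ layers has $H$ heads, and each head has weights $W_Q,W_K\in\mathbb R^{d\times d_K}$ and $W_V\in\mathbb R^{d\times d}$. Put $M=W_QW_K^\top/\sqrt{d_K}$ and $V=W_V^\top$. Layer $l$ computes

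$$
\begin{aligned}
s^{lh}_{ij}&=(x_i^{l-1})^\top M_{lh}\,x_j^{l-1},& A^{lh}_{i,:}&=\operatorname{softmax}(\beta s^{lh}_{i,:}),\\
\mu_i^{lh}&=\sum_jA^{lh}_{ij}x_j^{l-1},& x_i^l&=\alpha x_i^{l-1}+\sum_hV_{lh}\mu_i^{lh}.
\end{aligned}\tag{1}
$$

The softmax runs over the *visible* keys: all $j$, or $j\le i$ under a causal mask. The constant $\alpha\in\{0,1\}$ switches the skip connection, and $\beta$ is an inverse temperature. We write $w$ for the vector of all weights and $F_\beta(w,X)$ for the output of layer $D$. The standard network has $\beta=1$. The model of Ormaniec et al. is the unmasked case $D=H=1$, $\alpha=0$.

**Gauss-Newton decomposition.** For fixed labels $Y$ the loss is $\|F-Y\|^2/(Ld)$. All norms are Euclidean or Frobenius. For directions $u,v$ in weight space, the Hessian is $\mathbf H=\mathbf H_{\rm o}+\mathbf H_{\rm f}$, where

$$
\mathbf H_{\rm o}[u,v]=\tfrac2{Ld}\langle\partial_uF,\partial_vF\rangle,\qquad
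\mathbf H_{\rm f}[u,v]=\tfrac2{Ld}\langle F-Y,\partial_u\partial_vF\rangle .\tag{2}
$$

The symbol $\mathbf H_\bullet$ stands for any of these three matrices.

**Blocks.** The block $Q_l$ collects the query weights of all heads in layer $l$, and $K_l,V_l$ are defined likewise. The *softmax depth* $n_a$ of a block $a$ is the number of layers whose scores can depend on it:

$$
n_{Q_l}=n_{K_l}=D-l+1,\qquad n_{V_l}=D-l .
$$

The output is affine in $V_D$, so $\mathbf H_{\rm f}(V_D,V_D)=0$. We exclude this one matrix from all lower bounds.

**Input scale.** By induction over the layers,

$$
F_1(w,\sigma X)=\sigma F_{\sigma^2}(w,X).\tag{3}
$$

We write $\mathbf H^\sigma_\bullet$ for the matrices of the standard network at the input $\sigma X$. The notation $f\asymp g$ means $cg\le f\le Cg$ for all large $\sigma$. The positive constants may depend on everything that is held fixed.

## 3 Exact Structure and Growth of the Deep Self-Attention Hessian

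Each attention row is a distribution over the key index $j$. Let $E$ be the mean under this distribution. For families $f_j,g_j,e_j$, with $g$ and $e$ scalar, put

$$
\kappa_2(f,g)=E[(f-Ef)(g-Eg)],\qquad \kappa_3(f,g,e)=E[(f-Ef)(g-Eg)(e-Ee)] .
$$

We suppress layer and head indices where possible. Thus $x=(x_j)_j$ is the input of the layer and $s_i=(s_{ij})_j$ is a row of scores. All proofs are in the appendix.

**Theorem 1 (Outer-product Hessian).** *We have $\mathbf H_{\rm o}[u,v]=\frac2{Ld}\sum_i\langle\partial_ux_i^D,\partial_vx_i^D\rangle$, where $\partial_ux_i^0=0$ and*

$$
\begin{aligned}
\partial_us_{ij}&=\partial_ux_i^\top Mx_j+x_i^\top\partial_uM\,x_j+x_i^\top M\partial_ux_j,\\
\partial_u\mu_i&=E[\partial_ux]+\beta\kappa_2(x,\partial_us_i),\\
\partial_ux_i^l&=\alpha\,\partial_ux_i^{l-1}+\sum_h(\partial_uV\mu_i+V\partial_u\mu_i).
\end{aligned}
$$

**Theorem 2 (Functional Hessian).** *Let $r_i^l$ be the backpropagated gradient of the loss with respect to $x_i^l$. Then*

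$$
\mathbf H_{\rm f}[u,v]=\sum_{l,h,i}\big\langle r_i^l,\ \partial_uV\partial_v\mu_i+\partial_vV\partial_u\mu_i+VN_i\big\rangle,
$$

*where*

$$
\begin{aligned}
N_i&=\beta\big[\kappa_2(\partial_ux,\partial_vs_i)+\kappa_2(\partial_vx,\partial_us_i)+\kappa_2(x,s_i^{uv})\big]+\beta^2\kappa_3(x,\partial_us_i,\partial_vs_i),\\
s_{ij}^{uv}&=x_i^\top\partial_u\partial_vM\,x_j+\big[\partial_ux_i^\top\partial_vM\,x_j+x_i^\top\partial_uM\,\partial_vx_j+\partial_ux_i^\top M\partial_vx_j\big]+[u\leftrightarrow v].
\end{aligned}
$$

For $D=1$ all terms containing $\partial x$ vanish. Then $\kappa_2$ and $\kappa_3$ are contractions of the second and third attention moment matrices of Ormaniec et al., and we recover their theorems. No moment beyond the third appears at any depth.

In the rest of this section we assume

$$
L\ge3,\qquad d,d_K\ge2,\qquad \alpha=1\ \text{ or }\ D=1 .
$$

### 3.1 Softmax Depth Determines Every Moment of Every Block

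**Theorem 3 (Moments at initialization).** *Let the entries of $w$ and $X$ be independent centered Gaussians with fixed positive variances. For all blocks $a,b$ and all $1\le p<\infty$,*

$$
\big(\mathbb E\,\|\mathbf H^\sigma_\bullet(a,b)\|^p\big)^{1/p}\ \asymp\ \sigma^{\,2+2(n_a+n_b)-\frac2p\max(n_a,n_b)} .\tag{4}
$$

*In particular, $\mathbb E\|\mathbf H^\sigma_\bullet(a,b)\|\asymp\sigma^{2+2\min(n_a,n_b)}$.*

**Where the exponent comes from.** By (3), the input scale acts as the inverse temperature $\beta=\sigma^2$. An attention row whose two best scores differ by $O(1/\beta)$ amplifies a perturbation by a factor $\beta$. Such near-ties can feed into each other through the last $n$ layers, and this happens with probability at least $c\beta^{-n}$. For $n=\max(n_a,n_b)$ the block then has size $\sigma^2\beta^{n_a+n_b}$, which gives the lower bound. The upper bound shows that no other configuration contributes more.

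### 3.2 A Typical Input Has No Ties

**Proposition 4.** *For almost every $(w,X)$ there is $c>0$ such that $\|\mathbf H^\sigma_\bullet(a,b)\|=O(e^{-c\sigma^2})$ whenever $a$ or $b$ is a query or key block. Moreover, $\sigma^{-2}\mathbf H^\sigma$ converges, and the $(V_D,V_D)$ block of the limit is non-zero.*

The query and key blocks of the first layer thus have the largest moments, although they tend to zero almost surely.

### 3.3 The Two Gauss-Newton Terms Cancel on Average

We now fix the weights and average over the Gaussian input only. The matrix $\mathbb E_X\mathbf H^\sigma$ is the Hessian of the population loss.

**Theorem 5 (Population Hessian).**

*(a) For almost every $w$, the upper bound in (4) holds with $\mathbb E_X$ in place of $\mathbb E$, and*

$$
\|\mathbb E_X\mathbf H^\sigma\|\asymp\sigma^2 .
$$

*(b) There is a non-empty open set $\Omega$ of weights such that, for almost every $w\in\Omega$ and all $1\le p<\infty$,*

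$$
\|\mathbb E_X\mathbf H_{\rm o}^\sigma\|\asymp\|\mathbb E_X\mathbf H_{\rm f}^\sigma\|\asymp\sigma^{2D+2},\qquad
\big(\mathbb E_X\|\mathbf H^\sigma_\bullet\|^p\big)^{1/p}\asymp\sigma^{4D+2-2D/p},
$$

*and $\sup_{\|X\|\le1}\|\mathbf H_\bullet^\sigma(a,b)\|\asymp\sigma^{2+2(n_a+n_b)}$ for all blocks $a,b$.*

*(c) For $H=1$ without a mask, $\Omega$ can be taken to have full measure.*

Since $\mathbf H_{\rm o}^\sigma$ is positive semidefinite, part (a) gives $\mathbb E_X\mathbf H_{\rm f}^\sigma\preceq C\sigma^2I$. The large eigenvalues of the averaged functional Hessian are therefore all negative. The table collects the rates for the entire matrix at the weights in (b).

| | Worst input in the unit ball | Mean of the norm | Norm of the mean |
|---|---|---|---|
| $\mathbf H_{\rm o}$ and $\mathbf H_{\rm f}$ | $\sigma^{4D+2}$ | $\sigma^{2D+2}$ | $\sigma^{2D+2}$ |
| $\mathbf H$ | $\sigma^{4D+2}$ | $\sigma^{2D+2}$ | $\sigma^{2}$ |

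For $D=1$, the worst-case block exponents are $6$, $4$ and $2$. These are the exponents of Ormaniec et al., once the residual that they omit from the functional blocks is counted.

## 4 Impact of Transformer Design Components on the Rates

### 4.1 Softmax Activation

For $D$ layers of linear attention, the outer-product Hessian has degree $2\cdot3^D$ in the data (Ormaniec et al., 2025). With softmax, even the worst-case exponent is only $4D+2$. The two agree at $D=1$, so the difference cannot be seen in a single layer. It arises because softmax attention forms convex combinations, which keep every hidden state of size $O(\sigma)$.

### 4.2 Layer Normalization, MLPs and Cross-Entropy

Layer normalization destroys the identity (3), so here we vary $\beta$ directly. A *Pre-LN Transformer* alternates the updates

$$
X\mapsto X+\operatorname{Attn}_\beta(\operatorname{LN}(X)),\qquad X\mapsto X+\operatorname{MLP}(\operatorname{LN}(X)),
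$$

and ends with a normalization and a linear readout of dimension at least two. Layer normalization has a stabilizing constant $\epsilon>0$, and the MLPs use GELU or SiLU. The loss is the square loss or the token-averaged cross-entropy, with fixed labels. As usual, $\mathbf H_{\rm o}$ contains the second derivative of the loss and $\mathbf H_{\rm f}$ that of the network. The definition of $n_a$ applies to every parameter block.

**Theorem 6 (Complete Transformer blocks).** *Consider a Pre-LN Transformer of depth $D$ with Gaussian input, $L,d\ge3$ and $d_K\ge2$. For almost every $w$ and all $1\le p<\infty$, as $\beta\to\infty$,*

$$
\big(\mathbb E_X\|\mathbf H_\bullet(a,b)\|^p\big)^{1/p}=O\big(\beta^{\,n_a+n_b-\max(n_a,n_b)/p}\big),\qquad \|\mathbb E_X\mathbf H\|=O(1).
$$

*For almost every $w$ in a non-empty open set, $\|\mathbb E_X\mathbf H_{\rm o}\|\asymp\|\mathbb E_X\mathbf H_{\rm f}\|\asymp\beta^D$.*

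### 4.3 Labels Produced by a Teacher

Return to the network of Section 3 and let $Y=F_1(w^\circ,\sigma X)$ for teacher weights $w^\circ$. The proof of Theorem 5(a) still gives a population Hessian of order $\sigma^2$ at almost every $w$. At the minimizer $w=w^\circ$, however, the functional part vanishes. For almost every teacher in $\Omega$, the population Hessian at the minimizer therefore has order $\sigma^{2D+2}$. In this setting the exceptional null set of weights cannot be removed.

## 5 Conclusion

**Summary.** The softmax depths of two blocks determine the growth of every moment of the Hessian block between them. Growth beyond $\sigma^2$ comes from rare inputs, and it cancels in the population Hessian at generic weights.

**Discussion.** When attention is sharp, the averaged Gauss-Newton matrix can exceed the curvature of the population loss by a factor of order $\sigma^{2D}$. Measurements of Hessian growth also depend on the order of operations, since the mean of the norm and the norm of the mean have different exponents.

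**Limitations.** The rates are asymptotic with $L$, $d$ and $D$ fixed, and we do not estimate the constants or the scale at which the rates set in. At fixed weights, the lower bounds for multi-head or masked networks are proved only on an open set. For complete Pre-LN blocks, we prove lower bounds for the whole matrices $\mathbf H_{\rm o}$ and $\mathbf H_{\rm f}$, not for each block.

## Appendix A: Known Definitions and Properties

The real field with the exponential function is o-minimal (Wilkie, 1996), and it remains so when the Gaussian error function is added (Speissegger, 1999). *Definable* refers to this structure, with real parameters allowed. All our networks and losses are definable jointly in $(w,X,\beta)$. We use the following facts (van den Dries, 1998, Chapters 3, 6 and 7).

**(O1)** Compositions, partial derivatives, and maxima over definable sets preserve definability. In a definable family of non-empty sets, one can choose a point of each set definably.

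**(O2)** Let $f(t,y)$ be a definable real function, with $t$ in an interval $I$. There are $N$ break points, given by definable functions of $y$, such that $f(\cdot,y)$ is $C^1$ and monotone on each of the remaining open intervals. The number $N$ does not depend on $y$. Hence, for each subinterval $I'$,

$$
\int_{I'}|\partial_tf(t,y)|\,dt\le2(N+1)\sup_{t\in I'}|f(t,y)| .\tag{5}
$$

Also, a bounded definable function of one variable has a limit at $+\infty$.

**(O3)** The sets in a definable family have a uniformly bounded number of connected components.

## Appendix B: Jacobian and Hessian Expressions

### B.1 Proof of Theorems 1 and 2

The softmax satisfies $\partial_uA_{ij}=\beta A_{ij}(\partial_us_{ij}-E\partial_us_i)$. This gives the first identity below. Applying it to $\kappa_2(f,g)=E[fg]-Ef\,Eg$ gives the second:

$$
\begin{aligned}
\partial_uEf&=E\partial_uf+\beta\kappa_2(f,\partial_us_i),\\
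\partial_v\kappa_2(f,g)&=\kappa_2(\partial_vf,g)+\kappa_2(f,\partial_vg)+\beta\kappa_3(f,g,\partial_vs_i).
\end{aligned}
$$

The first identity with $f=x$ and the product rule prove Theorem 1. Differentiating again gives

$$
\partial_u\partial_v\mu_i=E[\partial_u\partial_vx]+\beta\kappa_2(x,\partial_u\partial_vs_i-s_i^{uv})+N_i,
$$

where $\partial_u\partial_vs_{ij}-s^{uv}_{ij}=(\partial_u\partial_vx_i)^\top Mx_j+x_i^\top M\partial_u\partial_vx_j$. Let $J_l$ be the Jacobian of layer $l$ with respect to its input. Collecting the terms in $\partial_u\partial_vx$, we obtain

$$
\partial_u\partial_vX^l=J_l\,\partial_u\partial_vX^{l-1}+\Big(\sum_h\big[\partial_uV\partial_v\mu_i+\partial_vV\partial_u\mu_i+VN_i\big]\Big)_i .
$$

Unroll this recursion from $\partial_u\partial_vX^0=0$ and pair it with $r^D=\frac2{Ld}(F-Y)$. Since $r^l=J_{l+1}^\top\cdots J_D^\top r^D$, Theorem 2 follows. ∎

### B.2 Pointwise Bounds

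Write $z=(w,X)$, and let $A^l$ and $s^l$ collect all heads of layer $l$. If we regard the attention matrices as free variables, both of our architectures take the form

$$
A^l=\operatorname{softmax}\big(\beta\,s^l(z,A^1,\dots,A^{l-1})\big),\qquad F_\beta=\Phi(z,A^1,\dots,A^D).\tag{6}
$$

The maps $s^l$ and $\Phi$ are smooth and independent of $\beta$. They and all their derivatives have polynomial growth. For the network (1) they are polynomials.

Below, $P$ denotes a bound of the form $C(1+\|z\|^2)^k$, which may change from line to line.

**Lemma B.1.** *For unit directions $u,v$ in blocks $a,b$ and all $\beta\ge1$,*

$$
\|F_\beta\|\le P,\qquad\|\partial_uF_\beta\|\le P\beta^{n_a},\qquad\|\partial_u\partial_vF_\beta\|\le P\beta^{n_a+n_b}.
$$

*Proof.* The first bound holds because attention weights lie in $[0,1]$. For a layer $l$, put $m_a=n_a-(D-l)$. If $m_a\le0$, then $s^l$ and $A^l$ do not depend on block $a$. Otherwise we claim that the total derivatives satisfy

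$$
\|\partial_us^l\|\le P\beta^{m_a-1},\qquad \|\partial_u\partial_vs^l\|\le P\beta^{m_a+m_b-2}\quad(\text{when }m_b\ge1).\tag{7}
$$

The softmax has bounded derivatives, so (7) implies $\|\partial_uA^l\|\le P\beta^{m_a}$ and $\|\partial_u\partial_vA^l\|\le P\beta^{m_a+m_b}$. Suppose that these estimates hold for all earlier layers. Then the arguments $z,A^1,\dots,A^{l-1}$ of $s^l$ obey the bounds in (7), and the chain rule gives (7) for layer $l$. Finally, treat $\Phi$ as the score of a layer $D+1$. ∎

From now on, $\mathcal H_\bullet$ denotes the Hessian matrices of $F_\beta$ at the input $X$. For the network (1) we use the labels $Y/\sqrt\beta$, so that (3) gives

$$
\mathbf H_\bullet^\sigma=\sigma^2\mathcal H_\bullet\qquad\text{at }\beta=\sigma^2 .\tag{8}
$$

For either loss, $|\mathcal H_\bullet[u,v]|\le P(\|\partial_uF_\beta\|\|\partial_vF_\beta\|+\|\partial_u\partial_vF_\beta\|)$. Lemma B.1 therefore yields $|\mathcal H_\bullet[u,v]|\le P\beta^{n_a+n_b}$. Using this bound for $p-1$ of the $p$ factors gives

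$$
|\mathcal H_\bullet[u,v]|^p\le\beta^{p(n_a+n_b)-n_a}\;P\cdot\Big(\|\partial_uF_\beta\|+\big\|\partial_u(\beta^{-n_b}\partial_vF_\beta)\big\|\Big).\tag{9}
$$

The two functions differentiated on the right are bounded by $P$, uniformly in $\beta$.

## Appendix C: Averages at Generic Weights

Inequality (5) controls a weight derivative when we integrate over that weight. To integrate over the data instead, we first compare weight derivatives with data derivatives.

Let $I$ be a bounded open interval and $K$ the closed unit ball of $\mathbb R^m$. Call $G:I\times\mathbb R^m\times[\beta_0,\infty)\to\mathbb R^k$ *tame* if it is definable, bounded, and $C^1$ in $(t,x)$ for each $\beta$.

**Lemma C.1.** *Let $G$ be tame. Every point of $I$ outside a finite set has a neighborhood $I'$ and constants $C,\beta_1$ such that*

$$
|\nu^\top\partial_tG|\le C\big(\|\nu\|+\|\nu^\top D_xG\|\big)\qquad\text{for all }t\in I',\ x\in K,\ \beta\ge\beta_1,\ \nu\in\mathbb R^k .
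$$

*Proof.* Define

$$
r(t,\beta)=\max_{x\in K,\ \|\nu\|=1}\frac{|\nu^\top\partial_tG|}{1+\|\nu^\top D_xG\|}.
$$

By (O1), choose a definable maximizer $x(t,\beta)$, and put $y(t,\beta)=G(t,x(t,\beta),\beta)$. Both functions are bounded. For each $\beta$ they are differentiable at all but finitely many $t$. At these $t$ we have $\partial_tG=\partial_ty-D_xG\,\partial_tx$ at the maximizer, so $r\le\|\partial_ty\|+\|\partial_tx\|$. By (5), $\int_Ir(t,\beta)\,dt\le C_0$ for all $\beta$.

By (O2), the break points of $r(\cdot,\beta)$ converge as $\beta\to\infty$. Remove their finitely many limits from $I$. Let $t_0$ be a remaining point, and let $3\delta$ be its distance from these limits and the endpoints of $I$. For large $\beta$, the non-negative function $r(\cdot,\beta)$ is monotone on $(t_0-2\delta,t_0+2\delta)$. Its integral is at most $C_0$, so $r\le C_0/\delta$ on $(t_0-\delta,t_0+\delta)$. ∎

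**Lemma C.2.** *Let $G$ be tame and write $\partial_i=\partial/\partial x_i$. For all $t$ outside a countable set, the following quantities stay bounded as $\beta\to\infty$:*

*(a) $\int_K|\partial_tG|\,dx$, if $k=1$;*

*(b) $\int_K|\det(\partial_tG,\partial_iG)|\,dx$, if $k=2$;*

*(c) $\big|\int_K\partial_t^2G\,dx\big|$, if $k=1$ and $G$ is $C^2$ in $(t,x)$ and vanishes for $x\notin K$.*

*Proof.* (a) Applying (5) on lines parallel to the coordinate axes bounds $\int_K\|\partial_iG\|\,dx$ uniformly in $(t,\beta)$. Now use Lemma C.1.

(b) Lemma C.1 with $\nu=(\partial_iG_2,-\partial_iG_1)$ gives

$$
|\det(\partial_tG,\partial_iG)|\le C\Big(\|\partial_iG\|+\sum_{j\ne i}|\det(\partial_jG,\partial_iG)|\Big).
$$

The first term was treated in (a). For the others, fix all variables except $(x_j,x_i)$. By the area formula, the integral of $|\det(\partial_jG,\partial_iG)|$ over this slice of $K$ equals the integral over $y\in\mathbb R^2$ of the number of regular preimages of $y$. Regular preimages are isolated, so (O3) bounds their number uniformly. The image of $G$ is bounded. Fubini's theorem finishes the proof.

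(c) On an interval $I'$ given by Lemma C.1, define

$$
\eta=\frac{\partial_tG}{1+\|\nabla_xG\|^2},\qquad\xi_i=\eta\,\partial_iG,\qquad\text{so that}\qquad\partial_tG=\eta+\sum_i\xi_i\,\partial_iG .
$$

Since $|\partial_tG|\le C(1+\|\nabla_xG\|)$, the functions $\eta$ and $\xi_i$ are bounded for $t\in I'$ and $\beta\ge\beta_1$. They are therefore tame, and they vanish outside $K$. Differentiate the last identity in $t$, and integrate the terms $\xi_i\,\partial_i\partial_tG$ by parts:

$$
\int\partial_t^2G\,dx=\int\partial_t\eta\,dx+\sum_i\int\big(\partial_t\xi_i\,\partial_iG-\partial_i\xi_i\,\partial_tG\big)\,dx .
$$

Apply (a) to $\eta$ and (b) to the pairs $(\xi_i,G)$. Countably many intervals $I'$ cover all but finitely many points of $I$. ∎

Call a real function $q(w,X,\beta)$ *admissible* if it is smooth and definable, satisfies $|q|\le P$ uniformly in $\beta\ge1$, and has derivatives of polynomial growth in $X$, locally uniformly in $(w,\beta)$.

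**Lemma C.3.** *Let $q$ be admissible and $X$ Gaussian. For almost every $w$ and all weight coordinates $u,v$, both $\mathbb E_X|\partial_uq|$ and $|\mathbb E_X\partial_u\partial_vq|$ stay bounded as $\beta\to\infty$.*

*Proof.* The map $\varphi(x)=x/(1-\|x\|^2)$ is a diffeomorphism from the open unit ball onto $\mathbb R^{Ld}$. Let $\psi$ be the density of $\varphi^{-1}(X)$. It is definable, and it decays, together with its derivatives, faster than any power of $1-\|x\|$.

Fix a line $w+tu$ and a bounded interval of $t$. Put $G(t,x,\beta)=\psi(x)\,q(w+tu,\varphi(x),\beta)$, extended by zero outside the ball. Then $G$ is tame and $C^2$. By Lemma C.2, $\mathbb E_X|\partial_uq|$ and $|\mathbb E_X\partial_u^2q|$ stay bounded at all but countably many points of the line.

These expectations are continuous in $(w,\beta)$, so the set of weights where boundedness fails is Borel. By Fubini's theorem it is null. Mixed derivatives follow from the directions $u$, $v$ and $u+v$. ∎

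## Appendix D: Chains of Ties

### D.1 Definition and Local Analysis

Let $0\le n\le D$ and $l_0=D-n+1$. A *pattern of length $n$* assigns one visible key to every attention row, with one exception in each layer $l\ge l_0$. There, the row of token 3 in head 1 is assigned two distinct visible keys $(j_l,k_l)$.

Given $\pi=(\pi_{l_0},\dots,\pi_D)$, put attention weight $1$ on each single assigned key, and weights $\pi_l,1-\pi_l$ on $j_l,k_l$. Inserting these matrices into $s^l$ and $\Phi$ defines the *frozen network*, with output $\hat F(z,\pi)$. Let $g_l$ be the frozen score of $j_l$ minus that of $k_l$ in the exceptional row. It depends only on $z$ and $\pi_{l_0},\dots,\pi_{l-1}$.

**Definition.** For $n\ge1$, a *tie chain of length $n$* is a pattern together with a point $(z^*,\pi^*)$, $\pi^*\in(0,1)^n$, at which the following hold.

- **(T1)** In every row, the assigned keys are exactly the visible keys of maximal frozen score.
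- **(T2)** $\nabla_Xg_{l_0}\ne0$, and $c_l:=\partial g_l/\partial\pi_{l-1}\ne0$ for $l_0<l\le D$.
- **(T3)** $B:=\partial\hat F/\partial\pi_D\ne0$, and $\nabla_ag_{D-n_a+1}\neq0$ for each block $a$ with $1\le n_a\le n$.

Let $S(t)=1/(1+e^{-t})$. Define $\tilde\pi(z)$ recursively by $\tilde\pi_l=S(\beta g_l(z,\tilde\pi))$, and put $\lambda_l=\tilde\pi_l(1-\tilde\pi_l)$. The next lemma applies to both architectures.

**Lemma D.1.** *Assume (T1) and (T2). Let $\mathcal N$ be a sufficiently small open neighborhood of $(z^*,\pi^*)$, and put $\mathcal E_\beta=\{z:(z,\tilde\pi(z))\in\mathcal N\}$. There is $c>0$ such that the following hold for large $\beta$.*

*(a) For every $w$ in a fixed neighborhood of $w^*$, the set $\{X:(w,X)\in\mathcal E_\beta\}$ has Lebesgue measure at least $c\beta^{-n}$.*

*(b) On $\mathcal E_\beta$, the difference $F_\beta(z)-\hat F(z,\tilde\pi(z))$ and its first two derivatives are $O(e^{-c\beta})$.*

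*(c) On $\mathcal E_\beta$, for unit directions $u,v$ in blocks with $1\le n_a,n_b\le n$,*

$$
\begin{aligned}
\partial_u\tilde\pi_D&=\beta^{n_a}\big[\lambda_D\langle\rho_a,u\rangle+O(1/\beta)\big],\\
\partial_u\partial_v\tilde\pi_D&=\beta^{n_a+n_b}\big[\lambda_D(1-2\tilde\pi_D)\langle\rho_a,u\rangle\langle\rho_b,v\rangle+O(1/\beta)\big],\\
\partial_uF_\beta&=\partial_u\tilde\pi_D\,B+O(\beta^{n_a-1}).
\end{aligned}
$$

*Here $\rho_a=\big(\prod_{l=l_a+1}^D\lambda_{l-1}c_l\big)\nabla_ag_{l_a}$ with $l_a=D-n_a+1$, and all coefficients are evaluated at $(z,\tilde\pi(z))$.*

*Proof.* (a) Choose an entry $z_1$ of $X$ with $\partial g_{l_0}/\partial z_1\ne0$, and let $z'$ collect the other coordinates of $z$. Consider the equations

$$
g_l(z,\pi)=\varepsilon\,S^{-1}(\pi_l),\qquad l_0\le l\le D,
$$

in the unknowns $(z_1,\pi_{l_0},\dots,\pi_{D-1})$. At $\varepsilon=0$ they hold at $(z^*,\pi^*)$. Their Jacobian there is triangular, and it is invertible by (T2). The implicit function theorem gives a continuous solution in $\mathcal N$ for $z'$ in a fixed box, $|\pi_D-\pi_D^*|\le\delta$ and small $\varepsilon$. For $\varepsilon=1/\beta$, the solution satisfies $\pi=\tilde\pi(z)$.

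Fix $z'$ and let $\pi_D$ run through its interval. Then $z_1$ sweeps out an interval in $\mathcal E_\beta$ on which $\tilde\pi_D$ varies by $2\delta$. By its recursive definition, $\tilde\pi_D$ is $O(\beta^n)$-Lipschitz on bounded sets. The interval thus has length at least $c\beta^{-n}$. Integrate over the other entries of $X$.

(b) By (T1), on a small $\mathcal N$ every unassigned visible key scores below the assigned keys by a fixed margin. Consider score vectors with at least half this margin. On them, the softmax at inverse temperature $\beta$ and the softmax restricted to the assigned keys differ by an exponentially small amount, together with their first two derivatives.

Using the restricted softmax in every row of (6) produces $\hat F(z,\tilde\pi(z))$. On bounded sets, all maps in the two recursions have derivatives of size $O(\beta^3)$ up to order three. By induction over the layers, the two recursions differ by exponentially small amounts up to order two. In particular, the true scores retain half the margin at the next layer.

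(c) For $l<l_a$, $\tilde\pi_l$ does not depend on block $a$. For $l\ge l_a$,

$$
\partial_u\tilde\pi_l=\beta\lambda_l\Big(\langle\nabla_ag_l,u\rangle+\sum_{k<l}\frac{\partial g_l}{\partial\pi_k}\,\partial_u\tilde\pi_k\Big).
$$

Thus $\partial_u\tilde\pi_l=O(\beta^{l-l_a+1})$, and for $l>l_a$ only the term $k=l-1$ contributes at this order. For $\tau=\beta g_D(z,\tilde\pi(z))$ we obtain $\partial_u\tau=\beta^{n_a}[\langle\rho_a,u\rangle+O(1/\beta)]$. The proof of (7) applies to the restricted softmax and gives $\partial_u\partial_v\tau=O(\beta^{n_a+n_b-1})$.

The first two formulas now follow from $\tilde\pi_D=S(\tau)$, $S'=S(1-S)$ and $S''=S'(1-2S)$. The third follows from (b) and the chain rule. ∎

The proof of (b) uses only (T1), so it also applies to patterns of length zero.

In the rest of this appendix we consider the network (1). Put $\Delta_l=x_{j_l}^{l-1}-x_{k_l}^{l-1}$ and omit the head index $1$, so that $g_l=(x_3^{l-1})^\top M_l\Delta_l$. The frozen output is affine in $\pi_D$, and the only non-zero row of $B$ is the third, which equals $V_D\Delta_D$. Conditions (T1)–(T3) do not involve $\pi_D^*$, and they are preserved when $X^*$ is multiplied by a positive number.

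**Lemma D.2.** *Given a tie chain of length $n$, one can choose $\pi_D^*$ and $\mathcal N$ such that, for large $\beta$,*

$$
\|\mathcal H_\bullet(a,b)\|\ge c\beta^{n_a+n_b}\quad\text{on }\mathcal E_\beta,\qquad\text{whenever }1\le\max(n_a,n_b)\le n .
$$

*Proof.* Assume $n_a\ge n_b$. By (T2) and (T3), $\rho_a\ne0$, and likewise $\rho_b\ne0$ if $n_b\ge1$. Put $y=V_D\Delta_D\neq0$. Let $f$ be the third row of $\hat F$, and let $\mu=\mu_3^D$. These are affine in $\pi=\pi_D$, with slopes $y$ and $\Delta_D$. The labels $Y/\sqrt\beta$ tend to zero. We compute the coefficient of $\frac2{Ld}\beta^{n_a+n_b}\lambda_D\langle\rho_a,u\rangle$ in the leading term of (2).

*Case $n_b\ge1$.* Expand $\partial_u\partial_v[\hat F(z,\tilde\pi(z))]$ by the chain rule. Since $\partial^2\hat F/\partial\pi_D^2=0$, every term except $\partial_u\partial_v\tilde\pi_D\,B$ is $O(\beta^{n_a+n_b-1})$. The coefficients for $\mathcal H_{\rm o}$ and $\mathcal H_{\rm f}$ are therefore $\langle\rho_b,v\rangle$ times

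$$
\pi(1-\pi)\|y\|^2\qquad\text{and}\qquad(1-2\pi)\langle f,y\rangle .
$$

These are quadratics in $\pi$ with leading coefficients $-\|y\|^2$ and $-2\|y\|^2$. Neither they nor their sum vanish identically.

*Case $n_b=0$.* Let $v$ change the value matrix of head 1 in layer $D$ by $U$. Then $\partial_v\tilde\pi=0$ and the third row of $\partial_v\hat F$ is $U\mu$. Moreover, $\partial_u\partial_vF_\beta=\partial_u\tilde\pi_D\,\partial_vB+O(\beta^{n_a-1})$. The coefficients are

$$
\langle y,U\mu\rangle\qquad\text{and}\qquad\langle f,U\Delta_D\rangle .
$$

Take $U=y\Delta_D^\top$, evaluated at the chain. Both coefficients are then affine in $\pi$ with slope $\|y\|^2\|\Delta_D\|^2>0$.

Choose $\pi_D^*$ outside the roots of these four polynomials and their two sums, and then shrink $\mathcal N$. ∎

### D.2 Existence of Tie Chains

For $D=1$, conditions (T1)–(T3) do not involve $\alpha$. We may therefore assume $\alpha=1$.

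The gradients of $g_l$ in $W_Q$ and $W_K$ are proportional to $x_3\Delta_l^\top W_K$ and $\Delta_lx_3^\top W_Q$. Both are non-zero if

$$
M_l\Delta_l\ne0\quad\text{and}\quad M_l^\top x_3^{l-1}\ne0 .\tag{10}
$$

For the value matrix of head 1 in the preceding layer,

$$
\nabla_{V_{l-1}}g_l=M_l\Delta_l\,(\mu_3^{l-1})^\top+M_l^\top x_3^{l-1}\,(\mu_{j_l}^{l-1}-\mu_{k_l}^{l-1})^\top .\tag{11}
$$

Let $e_1,e_2$ be the first two basis vectors and put $\Pi=e_1e_1^\top+e_2e_2^\top$. Since $d_K\ge2$, every matrix of rank at most two can occur as $M$.

**Lemma D.3.** *For every $H$, either mask, and every $1\le n\le D$, a tie chain of length $n$ exists.*

*Proof.* In the plane of $e_1,e_2$, take

$$
x_1=(1,2),\quad x_2=(-1,2),\quad x_3=(0,1),\quad x_j=(0,-j)\ \ (j\ge4).
$$

In layers $l\ge l_0$, give head 1 the matrices $M=\Pi$ and $V=e_1e_1^\top$. Assign tokens 1 and 2 to themselves, token 3 to the pair $(1,2)$ with $\pi_l^*=\frac12$, and each later token to its last visible key. All other heads, including all heads before layer $l_0$, have $V=0$.

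At the input of a layer $l\ge l_0$, the first two tokens are $(\pm2^{l-l_0},2)$ and the others are unchanged. Comparing inner products proves (T1) for head 1. The tokens are distinct and non-zero, so generic query and key weights give unique maximizers in all the remaining heads. We assign these maximizers.

Since $\Delta_l=2^{l-l_0+1}e_1$, we have $\nabla_{x_3}g_{l_0}=\Delta_{l_0}\neq0$, $c_l=\langle\Delta_l,\Delta_{l-1}\rangle>0$ and $V_D\Delta_D\ne0$. Condition (10) holds. Finally, multiplying (11) on the left by $e_1^\top$ gives a positive multiple of $(\mu_3^{l-1})^\top$. This vector is either $(0,2)$ or one of the tokens, so it is non-zero. ∎

**Lemma D.4.** *Let $H=1$, without a mask. For almost every $w$ there is a tie chain of length $D$ with $w^*=w$.*

*Proof.* We use two opposite tokens and a third token close to the origin.

**Step 1: generic conditions.** Let $J=e_2e_1^\top-e_1e_2^\top$. Given $\omega_l\in\{\pm1\}$ and $r_l\in\{0,1\}$, put $\xi_0=e_1$ and $\eta_0=JM_1e_1$. For $1\le l<D$ define

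$$
\xi_l=(I+\omega_lV_l)\xi_{l-1},\qquad\eta_l=\eta_{l-1}+V_l(\theta_l\xi_{l-1}+r_l\eta_{l-1}),
$$

where $\theta_l$ solves the linear equation $\eta_l^\top M_{l+1}\xi_l=0$. This equation also holds for $l=0$, because $J$ is skew-symmetric. Consider the quantities

$$
\begin{gathered}
\xi_{l-1}^\top M_l\xi_{l-1},\qquad\eta_{l-1}^\top M_l\eta_{l-1},\qquad\|V_l\xi_{l-1}\|^2\qquad(l\le D),\\
(V_l\xi_{l-1})^\top M_{l+1}\xi_l,\qquad\theta_l\qquad(l<D).
\end{gathered}\tag{12}
$$

Each is a non-zero rational function of $w$. To see this, take all $M_l=\Pi$ and $V_l=\frac12I$. Then $\xi_l$ and $\eta_l$ are positive multiples of $e_1$ and $e_2$, and the first four quantities are non-zero. The fourth is the denominator of $\theta_l$. Replacing $M_{l+1}$ by $\Pi+e_2e_1^\top$ makes $\theta_l\ne0$.

Fix $w$ at which all quantities in (12) are defined and non-zero, for every choice of $(\omega,r)$. This excludes a null set. Choose successively $\omega_l=\operatorname{sign}(\xi_{l-1}^\top M_l\xi_{l-1})$, and $r_l=1$ exactly when $\eta_{l-1}^\top M_l\eta_{l-1}>0$. Put $\theta_D=1$ and $\chi_l=\operatorname{sign}\theta_l$.

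**Step 2: three tokens.** Suppose $L=3$. For small $\delta>0$, take the input

$$
x_1=\xi_0,\qquad x_2=-\xi_0,\qquad x_3=\delta\bar\eta_0,\quad\text{where }\bar\eta_0=\eta_0+\bar\theta_0M_1\xi_0 .
$$

We will choose $\bar\theta_0$ near $0$ and $\bar\theta_l$ near $\theta_l$, with $\bar\theta_D=1$. In layer $l$, assign tokens 1 and 2 to themselves if $\omega_l=1$, and to each other otherwise. For token 3:

- if $r_l=0$, use the pair $(1,2)$ and $\pi_l=(1+\delta\bar\theta_l)/2$;
- if $r_l=1$, use the pair $(j,3)$ and $\pi_l=\delta\chi_l\bar\theta_l$, where $j=1$ if $\chi_l=1$ and $j=2$ otherwise.

In both cases $\pi_l\in(0,1)$. The frozen tokens after layer $l$ are $\xi_l$, $-\xi_l$ and $\delta\bar\eta_l$, where

$$
\bar\eta_l=\bar\eta_{l-1}+V_l\big(\bar\theta_l\xi_{l-1}+r_l(1-\delta\chi_l\bar\theta_l)\bar\eta_{l-1}\big).
$$

The equations $g_l=0$ become

$$
\bar\eta_{l-1}^\top M_l\xi_{l-1}=\delta\,r_l\chi_l\,\bar\eta_{l-1}^\top M_l\bar\eta_{l-1},\qquad1\le l\le D .
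$$

At $\delta=0$ they are solved by $(\bar\theta_0,\dots,\bar\theta_{D-1})=(0,\theta_1,\dots,\theta_{D-1})$. The Jacobian there is triangular, with diagonal entries $\|M_1\xi_0\|^2$ and $(V_l\xi_{l-1})^\top M_{l+1}\xi_l$. These are non-zero. Hence a solution exists for small $\delta$, and it satisfies $\bar\eta_l=\eta_l+O(\delta)$.

*Condition (T1).* Rows 1 and 2 have scores $\pm|\xi_{l-1}^\top M_l\xi_{l-1}|$ and $O(\delta)$, and the assigned key has the largest. Let $\gamma=\delta^2\bar\eta_{l-1}^\top M_l\bar\eta_{l-1}$. If $r_l=0$, row 3 has scores $0,0,\gamma$ with $\gamma<0$. If $r_l=1$, its assigned keys both have score $\gamma>0$, and the other key has score $-\gamma$.

*Condition (T2).* We have $\Delta_l=h_l\xi_{l-1}+O(\delta)$, where $h_l=2$ if $r_l=0$ and $h_l=\chi_l$ otherwise. The gradient of $g_l$ in $x_3^{l-1}$ is $h_lM_l\xi_{l-1}+O(\delta)\neq0$. For $l=1$ this gives $\nabla_Xg_1\ne0$. For $l>1$ it gives

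$$
c_l=h_{l-1}h_l\,(V_{l-1}\xi_{l-2})^\top M_l\xi_{l-1}+O(\delta)\ne0 .
$$

*Condition (T3).* The first line of (12) gives (10) and $V_D\Delta_D\ne0$. By (11),

$$
\nabla_{V_l}g_{l+1}=\delta h_{l+1}\Big[M_{l+1}\xi_l\,(\theta_l\xi_{l-1}+r_l\eta_{l-1})^\top+\omega_lM_{l+1}^\top\eta_l\,\xi_{l-1}^\top\Big]+O(\delta^2).
$$

Multiplying the bracket on the left by $\eta_l^\top$ gives $\omega_l(\eta_l^\top M_{l+1}\eta_l)\xi_{l-1}^\top\ne0$. Fixing a small $\delta$ thus yields a tie chain.

**Step 3: more tokens.** Let $L>3$. In the chain just constructed, all vectors $M_l^\top x_i^{l-1}$ are non-zero. Choose $\zeta$ orthogonal to none of them, and add the tokens $x_j=x_1+\varepsilon(j-3)\zeta$ for $4\le j\le L$.

Whenever key 1 is assigned to a row $i\le3$ of layer $l$ with $(x_i^{l-1})^\top M_l\zeta>0$, replace it by key $L$. Give the new rows the same assignment as row 1. The skip connection then preserves $x_j^l-x_1^l=\varepsilon(j-3)\zeta$ in every layer.

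At $\varepsilon=0$, the gaps $g_l$ are the same functions of $(w,x_1,x_2,x_3,\pi)$ as before. By (T2) and the implicit function theorem, we can restore all equations $g_l=0$ for small $\varepsilon>0$ by adjusting one entry of $x_3$ and $\pi_1,\dots,\pi_{D-1}$. By the choice of signs, an assigned key in $\{1,4,\dots,L\}$ is the unique best key of that set. All other strict inequalities, as well as (T2) and (T3), persist by continuity. ∎

## Appendix E: Proofs of the Growth Rates

### E.1 Proof of Proposition 4

Fix a pattern of length zero. In any row, the difference between the frozen scores of two distinct keys is a polynomial in $z$. When all value matrices vanish, it equals $(x_i^0)^\top M(x_j^0-x_k^0)$, so it is not the zero polynomial. For the same reason, no frozen input token of any layer vanishes identically.

Let $z$ avoid the zero sets of all these polynomials, for all patterns. Assigning maximizers layer by layer gives a pattern that satisfies (T1) at $z$. By Lemma D.1(b), $F_\beta$ and its first two derivatives at $z$ converge exponentially fast to those of $\hat F$. The function $\hat F$ does not depend on query or key weights. Its derivative in $V_D$ is non-zero, because each $\mu_i^{Dh}$ is a non-zero token. The claims follow from (2) and (8). ∎

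### E.2 Proof of Theorem 3

Assume $n_a\ge n_b$, and let $u,v$ be coordinate directions in the two blocks.

**Upper bound.** On the cube $\|z\|_\infty\le R$, the entries of $F_\beta$ and $\beta^{-n_b}\partial_vF_\beta$ are bounded by a polynomial in $R$, uniformly in $\beta$. Apply (5) in the direction $u$, with $\beta$ and the other coordinates as parameters. The integral over the cube of the right side of (9) is then at most $CR^k\beta^{p(n_a+n_b)-n_a}$. On the shell $R-1\le\|z\|_\infty\le R$, the Gaussian density is at most $Ce^{-cR^2}$. Summing over positive integers $R$ gives

$$
\mathbb E\|\mathcal H_\bullet(a,b)\|^p\le C\beta^{p(n_a+n_b)-n_a}.
$$

**Lower bound.** If $n_a\ge1$, take a chain of length $n_a$ from Lemma D.3. The sets $\mathcal E_\beta$ lie in a fixed bounded set, so Lemma D.1(a) gives them probability at least $c\beta^{-n_a}$. On them the block has norm at least $c\beta^{n_a+n_b}$, by Lemma D.2. If $n_a=0$, then $a=b=V_D$, and the bound follows from Proposition 4 and Fatou's lemma.

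Equation (8) converts both bounds into (4). ∎

### E.3 Proof of Theorem 5

**(a)** For $w$ in a bounded set, the factor $P$ in (9) is at most $C(1+\|X\|^2)^k$. By Lemma B.1, the entries of $(1+\|X\|^2)^kF_\beta$ and $(1+\|X\|^2)^k\beta^{-n_b}\partial_vF_\beta$ are admissible. Apply Lemma C.3 to them for every positive integer $k$. Then (9) gives the moment bounds for almost every $w$ and all $p$.

The function $q=\|F_\beta-Y/\sqrt\beta\|^2$ is also admissible. Lemma C.3 gives $\mathbb E_X\mathcal H=O(1)$, so $\|\mathbb E_X\mathbf H^\sigma\|\le C\sigma^2$. For the reverse inequality, the $(V_D,V_D)$ block of $\mathbf H^\sigma$ equals that of $\mathbf H_{\rm o}^\sigma$ and is positive semidefinite. By Proposition 4, Fubini's theorem and Fatou's lemma, its expected trace is at least $c\sigma^2$ for almost every $w$.

For the teacher labels of Section 4.3, use $q=\|F_\beta(w,X)-F_\beta(w^\circ,X)\|^2$ instead. The matrix $\mathbf H_{\rm o}$ does not depend on the labels.

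**(b) and (c)** Rescale each tie chain of length $D$ so that $\|X^*\|<1$. Choose $\pi_D^*$ and $\mathcal N$ as in Lemma D.2, with $\|X\|<1$ on $\mathcal N$. Let $\Omega$ be the union of the resulting open neighborhoods of $w^*$ from Lemma D.1(a). It is non-empty by Lemma D.3. In case (c) it has full measure by Lemma D.4.

Let $w\in\Omega$. For large $\beta$ there is a set of inputs in the unit ball, of probability at least $c\beta^{-D}$, on which Lemma D.2 applies to all blocks other than $(V_D,V_D)$. This proves the lower bounds on the suprema, and Proposition 4 covers the remaining block. The matching upper bounds follow from Lemma B.1.

The block $(Q_1,Q_1)$ gives $\mathbb E_X\|\mathcal H_\bullet\|^p\ge c\beta^{(2p-1)D}$. This matches (a), because $p(n_a+n_b)-\max(n_a,n_b)$ is non-decreasing in both depths.

Since $\mathbf H_{\rm o}^\sigma$ is positive semidefinite, its norm is comparable to its trace. Hence

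$$
\|\mathbb E_X\mathbf H_{\rm o}^\sigma\|\asymp\mathbb E_X\|\mathbf H_{\rm o}^\sigma\|\asymp\sigma^{2D+2}.
$$

Finally, $\mathbb E_X\mathbf H_{\rm f}^\sigma=-\mathbb E_X\mathbf H_{\rm o}^\sigma+O(\sigma^2)$ by (a). ∎

### E.4 Proof of Theorem 6

The network has the form (6), and its loss is admissible. The two upper bounds follow from (9) and Lemma C.3, as in Section E.3.

For the lower bound we construct a chain of length $D$. Let $e_1,e_2$ now be orthonormal vectors orthogonal to $(1,\dots,1)$. With unit gains and zero biases, layer normalization acts on their plane as the injective map $x\mapsto x/\sqrt{\epsilon+\|x\|^2/d}$. Set the output layers of all MLPs, and the value matrices of all heads $h\ge2$, to zero. In head 1 of every layer take $M=e_1e_1^\top-e_2e_2^\top$ and $V=\delta e_1e_1^\top$. Use the input

$$
x_1=(R,1),\quad x_2=(-R,1),\quad x_3=(0,-1),\quad x_j=(j\delta,-1)\ \ (j\ge4).
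$$

First let $\delta=0$. As $R\to\infty$, the scores of token 1 against itself, token 2 and the remaining tokens tend to $d$, $-d$ and $0$. The scores of token 2 behave symmetrically. Fix $R$ so large that each of these two tokens strictly prefers itself. Every token $j\ge3$ has positive scores against tokens 1 and 2, and negative scores against the others.

Now let $\delta>0$ be small. Assign tokens 1 and 2 to themselves, token 3 to $(1,2)$ with $\pi_l^*=\frac12$, and all later tokens to key 1. In the frozen network, every token moves by $O(\delta)$. Tokens 1 and 2 remain mirror images, token 3 is fixed, and the later tokens keep a positive first coordinate. This proves (T1) for head 1. Generic query and key weights give (T1) for the other heads.

Increasing $\pi_l$ moves token 3 by a positive multiple of $e_1$. The derivative of $g_l$ in the first coordinate of $x_3^{l-1}$ is positive. This proves (T2). Condition (10) holds for the normalized tokens of the first layer, so $\nabla_{Q_1}g_1\ne0$.

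At $(0,-1)$, the derivative of the final normalization maps $e_1$ to a positive multiple of $e_1$. Choose a readout that maps $e_1$ to a vector whose entries are not all equal. The second derivative of either loss is then strictly positive in the direction $B$.

Take $u=\rho_{Q_1}$, evaluated at the chain, and a small $\mathcal N$. By Lemma D.1, for every $w$ near $w^*$ we have $\mathcal H_{\rm o}[u,u]\ge c\beta^{2D}$ on a set of inputs of probability at least $c\beta^{-D}$. Both losses are convex in the output, so $\mathcal H_{\rm o}$ is positive semidefinite everywhere, and $\|\mathbb E_X\mathcal H_{\rm o}\|\ge c\beta^D$. The upper bound with $p=1$ matches this. The rate for $\mathbb E_X\mathcal H_{\rm f}$ follows from $\mathbb E_X\mathcal H=O(1)$. ∎
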